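# Constant Regret in Endhost-Based Shortest Path Routing: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of He, Goeckel, Raghavendra, and Towsley that a source which probes one path and routes on another can learn the shortest path in an $N$-link network with regret $O(N^4)$, uniformly in time. Their argument estimates an error probability for each path in each slot, and sums these estimates after a tuned training period. We give a proof with no union bound, no sum of probabilities over time, and no such training period. Each link is assigned one random variable of mean at most one. The time of the last routing mistake is bounded deterministically in terms of these variables, and linearity of expectation finishes the proof. The argument recovers the original explicit bound with a smaller second term. It also lowers the order to $O(N^3)$, which an example shows to be the best possible for this algorithm.**

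## I. Introduction

Consider a source that must route to a destination without knowing the mean link weights. In each slot it may probe one path and observe the current weights of the links on it. The algorithm *Online SPR (OSPR)* of He, Goeckel, Raghavendra, and Towsley [1] probes a path through a least measured link and routes on the path that currently looks shortest. The main theorem of that paper [1, Theorem 3.5] bounds its average regret at every time $T$ by

$$\mathbb{E}[\mathcal{R}_T]\le \Delta_{\max}N\left(\frac{2c}{\Delta_{\min}^2}H^2N+\frac{4}{\Delta_{\min}^2}H^3+1\right) \tag{1}$$

for any $c\ge(\log M)/N$. Here $N$ is the number of links, $M$ the number of candidate paths, and $H$ the largest hop count. The quantities $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest gaps between a suboptimal path and an optimal one. As in [1], orders of growth treat the gaps as constants. Since $H\le N$ and $M\le 2^N$, the bound is $O(N^4)$.

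Any proof must deal with infinitely many slots and exponentially many paths. We handle both at once by working with a single quantity per link, which records the worst estimation error that the link ever shows.

### A. Related Work

The proof of (1) is outlined in [1], with details deferred to a report [2]; our comparison is with that outline. It shows that the probability of choosing a given wrong path decays exponentially in the smallest sample size, and that this size grows linearly in time. It then sums over paths and slots, writing off a training period long enough to offset the number of paths. We know of no later proof of (1). Talebi et al. [3] strengthen a different result of [1], the lower bound for coupled probing and routing.

The closest analyses also rest on fixed-time error probabilities. Bubeck, Munos, and Stoltz [4] treat uniform sampling followed by selection of the empirically best arm. Huang et al. [5] prove finite regret for follow-the-leader over a polytope when all coordinates are observed. Decoupled exploration for unstructured bandits is studied, with other algorithms, in [6], [7].

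Our tools are classical. Combining Hoeffding's lemma [8] with Ville's inequality [9] is the standard way to obtain line-crossing bounds such as Blackwell's [10]; see the survey [11]. The last time at which a sample mean deviates was studied by Robbins, Siegmund, and Wendel [12]. Lai and Robbins [13] used the inequality $y\le u+(y-u)^+$ to bound maxima of dependent variables. The linear growth of the sample sizes is an observation of [1], which we reprove. Our contribution is the way these pieces are combined and the bound that results.

### B. Summary of Results

*A short proof at full strength:* We prove a one-parameter family of regret bounds, one member of which implies (1). The proof allows arbitrary dependence between links and covers the relaxed conditional-mean assumption of [1, Section VI-A]. It uses no result from [1] or [2].

*The exact order in the network size:* The simplest member of the family is $O(N^3)$. We construct networks with unit gaps on which OSPR incurs regret $\Omega(N^3)$.

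Section II fixes the model, Section III contains the proof and the example, and Section IV concludes.

## II. Problem Formulation

### A. Network Model

We keep the notation of [1]. The links are $1,\dots,N$. A path is identified with its indicator vector $\mathbf{p}\in\{0,1\}^N$. The candidate set $\mathcal{P}$ contains $M$ paths of at most $H$ links each. Every link lies on a candidate path, as the initialization of OSPR requires, and therefore

$$N\le MH. \tag{2}$$

In slot $t$, link $i$ has weight $L_i(t)\in[0,1]$ with mean $l_i$. Fix a path $\mathbf{p}^*\in\mathcal{P}$ minimizing $\sum_i p_il_i$. The *gap* of a path $\mathbf{p}$ is $\sum_i(p_i-p_i^*)l_i$, and $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest positive gaps. If no gap is positive, the regret is zero and there is nothing to prove. Logarithms are natural, and $x^+\triangleq\max(x,0)$.

### B. Online Routing

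In slot $t$ the source routes on $\hat{\mathbf{p}}(t)$ and probes $\mathbf{p}(t)$, observing $L_i(t)$ whenever $p_i(t)=1$. Let $m_i(t)$ be the number of observations of link $i$ by the end of slot $t$, and $\hat l_i(t)$ their average. The regret $\mathcal{R}_T$ is the sum of the gaps of $\hat{\mathbf{p}}(1),\dots,\hat{\mathbf{p}}(T)$. We call a slot a *mistake* if its route has a positive gap.

**Algorithm 1** OSPR [1]

1. In slot $t\le N$, route on any candidate path and probe a path through link $t$.
2. In slot $t>N$, route on a path minimizing $\sum_i p_i\hat l_i(t-1)$, and probe a path through a link $j$ minimizing $m_j(t-1)$.

Our only probabilistic assumption is that, for all $i$ and $t$,

$$\mathbb{E}\big[L_i(t)\,\big|\,L_i(1),\dots,L_i(t-1),\ \mathbf{p}(1),\dots,\mathbf{p}(t)\big]=l_i. \tag{3}$$

This covers the setting of [1]. OSPR selects its probes from the sample sizes alone, so with fixed or independently randomized tie-breaking the probes are independent of the weights. Thus (3) holds if each link's weights are i.i.d., or merely have conditional mean $l_i$ given their own past, whatever the dependence between links. If the weight vectors are i.i.d., (3) holds even when ties are broken using past measurements.

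### C. Two Standard Facts

We use the following two facts, and include their proofs for completeness.

*Hoeffding's lemma [8]:* If $L\in[0,1]$ has mean $l$, then $\mathbb{E}[e^{\theta(L-l)}]\le e^{\theta^2/8}$ for all real $\theta$. Indeed, the logarithm of the left side and its first derivative vanish at $\theta=0$. Its second derivative is the variance of $L$ under a tilted distribution on $[0,1]$, which is at most $1/4$.

*Ville's inequality [9]:* A nonnegative supermartingale with $Z(0)=1$ satisfies $\Pr\{\sup_tZ(t)>z\}\le 1/z$ for all $z>0$. To see this, stop $Z$ when it first exceeds $z$, apply Markov's inequality to the stopped process at time $t$, and let $t\to\infty$.

## III. Regret Analysis

### A. Regret Upper Bound

**Theorem 3.1:** Under (3), for every $T$ and every $u\ge0$, the average regret of OSPR satisfies

$$\mathbb{E}[\mathcal{R}_T]\le\Delta_{\max}N\left(\frac{H\,(2Hu+Ne^{-u})}{\Delta_{\min}^2}+1\right). \tag{4}$$

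In particular, (1) holds, even with $4H^3$ replaced by $H^2$.

*Proof:* Put $\lambda\triangleq2\Delta_{\min}/H$. Let $\varepsilon_i(t)\triangleq(2p_i^*-1)(\hat l_i(t)-l_i)$ be the error on link $i$, signed so that a positive error works against $\mathbf{p}^*$. Define

$$X_i(t)\triangleq m_i(t)\Big(\lambda\varepsilon_i(t)-\frac{\lambda^2}{8}\Big),\qquad Y_i\triangleq\sup_{t\ge0}X_i(t)\ge 0,$$

where $X_i(t)=0$ until link $i$ is first observed.

In slot $t$, $X_i$ changes by $p_i(t)\big(\pm\lambda(L_i(t)-l_i)-\lambda^2/8\big)$, with a sign depending only on $i$. By Hoeffding's lemma, applied conditionally on the history in (3), $e^{X_i(t)}$ is a supermartingale. Ville's inequality gives $\Pr\{Y_i>y\}\le e^{-y}$, and integrating over $y\ge u$ gives $\mathbb{E}[(Y_i-u)^+]\le e^{-u}$. Hence

$$B\triangleq2Hu+\sum_{i=1}^N(Y_i-u)^+\quad\text{satisfies}\quad\mathbb{E}[B]\le2Hu+Ne^{-u}. \tag{5}$$

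The rest of the argument is deterministic. Suppose slot $t>N$ is a mistake, and let $k\triangleq\min_im_i(t-1)\ge1$. Let $D$ be the set of links on exactly one of $\hat{\mathbf{p}}(t)$ and $\mathbf{p}^*$, so that $|D|\le2H$. The chosen route is longer than $\mathbf{p}^*$ by at least $\Delta_{\min}$ but is estimated to be no longer, so $\sum_{i\in D}\varepsilon_i(t-1)\ge\Delta_{\min}$. Using the definition of $Y_i$, and then $Y_i\le u+(Y_i-u)^+$, we get

$$\lambda\Delta_{\min}\le\sum_{i\in D}\lambda\varepsilon_i(t-1)\le\sum_{i\in D}\Big(\frac{\lambda^2}{8}+\frac{Y_i}{k}\Big)\le\frac{\lambda\Delta_{\min}}{2}+\frac{B}{k}. \tag{6}$$

Thus $k\le HB/\Delta_{\min}^2$.

Each of the slots $N+1,\dots,t$ increases some link's sample size from a value in $\{1,\dots,k\}$. This can happen at most $k$ times per link, so $t\le N(k+1)$. Every mistake, including those in the first $N$ slots, therefore occurs by time $N(HB/\Delta_{\min}^2+1)$, and

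$$\mathcal{R}_T\le\Delta_{\max}N\Big(\frac{HB}{\Delta_{\min}^2}+1\Big).$$

Taking expectations and using (5) proves (4). For (1), take $u=cN\ge\log M$; then $Ne^{-u}\le N/M\le H$ by (2). ∎

*Remark:* The parameter $u$ is needed only to match the form of (1), and no tuning is required for a polynomial bound. With $u=0$, the variable $B$ is simply $\sum_iY_i$, and

$$\mathbb{E}[\mathcal{R}_T]\le\Delta_{\max}N\Big(\frac{HN}{\Delta_{\min}^2}+1\Big)=O(N^3). \tag{7}$$

The best choice is $u=\log(N/H)$, which makes the numerator in (4) equal to $H^2\big(1+2\log(N/H)\big)$.

*Remark:* One could also shorten the argument of [1] by taking its union bound over links instead of paths. That route still needs a sum over slots and a training period to reach (1). It also asks whether any single link has a large error, which leads to $O(N^3\log N)$. In the proof above, the supremum defining $Y_i$ accounts for all slots, and $B$ accounts for all paths. Adding the errors in (6) is what removes the logarithm.

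### B. Regret Lower Bound

The following example plays no part in the proof of (1). It shows that the shorter argument loses nothing in the order of $N$.

**Proposition 3.2:** For every $H\ge3$ there is a network with $N=4H-2$ links, i.i.d. weight vectors, and $\Delta_{\min}=\Delta_{\max}=1$, on which OSPR, with probing ties broken by link index, satisfies

$$\mathbb{E}[\mathcal{R}_T]\ge\frac{H+1}{4}\Big(\Big\lfloor\frac{H^2}{36}\Big\rfloor-H\Big)=\Omega(N^3)$$

for all sufficiently large $T$.

*Proof:* Let $\mathbf{p}^*$ consist of $H$ links which, in each slot, all take the value of one fair coin in $\{0,1\}$. There are $H$ other paths, all link-disjoint from $\mathbf{p}^*$. They share their first $H-2$ links, and each ends with two links of its own. All their links have constant weight $1/2+1/H$, so each of these paths has gap $1$.

After initialization, $\mathbf{p}^*$ has been probed $H$ times, and every other path between $2$ and $H$ times. From then on a shared link is never least measured, so OSPR always probes a least probed path. The probe counts therefore level off at $H$, after which the $H+1$ paths are probed in a fixed cyclic order. For each $k>H$, exactly $H+1$ routing decisions are thus based on $k$ samples of $\mathbf{p}^*$.

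Let $W_k\sim\mathrm{Binomial}(k,1/2)$ count the ones among these samples. All $H+1$ decisions are mistakes if $HW_k/k>H/2+1$, that is, if $W_k-k/2>k/H$. Each value of $W_k$ has probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le1/\sqrt{k}$. For $H<k\le H^2/36$, it follows that

$$\Pr\Big\{\Big|W_k-\frac k2\Big|\le\frac kH\Big\}\le\frac{2k/H+1}{\sqrt k}\le\frac{3\sqrt k}{H}\le\frac12.$$

By symmetry, $\Pr\{W_k-k/2>k/H\}\ge1/4$. Summing over these values of $k$ proves the claim. ∎

*Remark:* This lower bound concerns OSPR on correlated links. It makes no claim about other algorithms or about mutually independent links.

## IV. Conclusion

The constant-regret theorem of [1] follows from one maximal inequality per link and one deterministic comparison between the chosen route and an optimal route. The same argument bounds the time of the last mistake and, together with a matching example, shows that the worst-case regret of OSPR at fixed gaps is of order $N^3$.
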